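# Fault Tolerant Clustering on a Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fault-tolerant $k$-median, as studied by Kumar and Raichel, asks for $k$ centers that minimize the total distance from the input points to their $\ell$th nearest centers. We ask whether it can be solved exactly on the real line, where its closest relatives all take polynomial time. We show that it is strongly NP-hard there, even for distinct unweighted points with the centers chosen among them. We also give an exact algorithm with running time $n^{O(\min(\ell,\,k/\ell))}$, which is at most $n^{O(\sqrt k)}$. Under the Exponential Time Hypothesis the exponent $k/\ell$ cannot be improved. When the candidate centers are specified separately, neither can the exponent $\sqrt k$. Thus the square-root behavior familiar from planar problems already occurs in one dimension.

## 1 Introduction

In $k$-median clustering one selects $k$ centers, and every input point pays the distance to the closest of them. The difficulty of finding an optimal solution depends on the dimension. On a line, dynamic programming takes polynomial time [HT91]. In the plane the problem is NP-hard [MS84]. Cohen-Addad, de Mesmay, Rotenberg and Roytman [CMRR18] solved the planar problem with specified candidate centers in time $n^{O(\sqrt k)}$. Assuming the Exponential Time Hypothesis (ETH), they proved a matching lower bound for the variant with penalties, and ruled out time $f(k)n^{o(k)}$ in four dimensions.

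**Fault-Tolerance.** A client that must survive the loss of any $\ell-1$ centers pays the distance to its $\ell$th nearest center. Mendel and Naor [MN10] considered the sum of these distances. They minimized it exactly on ultrametrics, and within a factor $O(\log^2 n)$ in general metrics. Kumar and Raichel [KR13] obtained a constant factor by *reinforcement*. They take a $c$-approximate ordinary solution with $m=\lfloor k/\ell\rfloor$ centers and replace each center by its $\ell$ nearest input points, which gives a $(1+4c)$-approximation.

There are several reasons to expect the problem to be easy on a line. If centers may coincide, reinforcement is exactly optimal there (Section 3.1). Fault-tolerant $k$-center with a given radius is a covering problem with an interval matrix, and hence polynomial. Finally, Hajiaghayi *et al.* [HHLLS16] gave a polynomial algorithm on the line for the variant of Swamy and Shmoys [SS08], in which a client pays for all of its $\ell$ nearest centers. We know of no earlier work on the exact complexity of the $\ell$th nearest center objective on a line.

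**Our Contribution.** We prove three results for points on a line.

1. An optimal solution can be computed in time $n^{O(\min(\ell,m))}\le n^{O(\sqrt k)}$.
2. In the model of [KR13], where the centers are input points, the problem is strongly NP-hard. Under ETH it has no $f(m)n^{o(m)}$-time algorithm.
3. With specified candidate centers, as in [CMRR18], it is W[1]-hard in $k$. Under ETH it has no $f(k)n^{o(\sqrt k)}$-time algorithm.

The square root appears because the objective has a hidden second dimension. In sorted order, center $i$ interacts only with centers $i\pm1$, $i\pm(\ell-1)$ and $i\pm\ell$. These interactions form a grid on a cylinder of circumference about $\ell$ and height about $m$. The algorithm sweeps the cylinder in the cheaper direction, and the third result shows that arbitrary grid constraints can be drawn on it.

The second result passes through a problem of satisfying many counting constraints on intervals. Related interval problems were studied by Elbassioni *et al.* [ERRS09] and Li *et al.* [LTZC26]. In our setting all intervals have the same length and the same one-sided demand, and a single point set must supply both the clients and the candidates. We borrow from Lokshtanov, Marx and Saurabh [LMS11] the idea of repeating a test until a monotone quantity stops changing.

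**Organization.** Section 2 defines the problems, and Section 3 describes the algorithm. Section 4 contains the three theorems and their proofs. Section 5 lists open questions.

## 2 Preliminaries

Write $[N]=\{1,\dots,N\}$. For a finite multiset $C\subset\mathbb R$, let $\mathsf d_\ell(p,C)$ be the least $r$ such that $[p-r,p+r]$ contains at least $\ell$ elements of $C$. Sizes of multisets always count multiplicity. In running times, $f$ is an arbitrary computable function.

### 2.1 Problem Definitions

**Problem 2.1 (Fault-tolerant $k$-median on a line).** An instance $\mathrm{FTM}(P,F,k,\ell)$ consists of *clients* $P\subset\mathbb R$, *candidates* $F\subset\mathbb R$, and integers $1\le\ell\le k\le|F|$. The task is to find $C\subseteq F$ with $|C|=k$ that minimizes
$$\mathrm{cost}(C)=\sum_{p\in P}\mathsf d_\ell(p,C).$$

We put $n=\max(|P|,|F|)$ and $m=\lfloor k/\ell\rfloor$, and denote the minimum by $\sigma_{\rm opt}$. The problem of [KR13] is the case $F=P$.

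Our reductions produce multisets of integers, where each copy of a candidate can be chosen once. The points can then be made distinct.

**Observation 2.2.** *Given integer multisets $P$ and $F$, multiply all coordinates by $2n^2$, and spread the copies of each point over consecutive integers to its right. Measured in the old scale, each distance changes by less than $1/(2n)$, so each cost changes by less than $1/2$. The old optimum is therefore recovered by rounding. The condition $F=P$ is preserved.*

We will also combine objectives lexicographically.

**Observation 2.3.** *Let $\Psi_1,\Psi_2$ be integer functions on a finite set, with $|\Psi_2|\le B$. The minimizers of $(2B+1)\Psi_1+\Psi_2$ are the minimizers of $\Psi_2$ among the minimizers of $\Psi_1$. We say that $\Psi_1$ is given* priority *over $\Psi_2$.*

We reduce from two standard problems. *Clique* asks whether a simple graph on $[N]$ has $t$ pairwise adjacent vertices. In *Grid Tiling* [M07] we are given nonempty sets $S_{a,b}\subseteq[N]^2$ for $a,b\in[t]$. We must pick one pair from each set, so that the picks at $(a,b)$ and $(a+1,b)$ have the same first coordinate, and the picks at $(a,b)$ and $(a,b+1)$ have the same second coordinate.

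Clique is NP-hard. Both problems are W[1]-hard in $t$, and under ETH neither has an $f(t)N^{o(t)}$-time algorithm [CFK+15, Chapters 13 and 14].

## 3 Algorithms

Throughout, $c_1\le\dots\le c_k$ are the centers of a solution $C$.

### 3.1 Reinforcement when centers may coincide

The $\ell$ nearest centers of a client can be taken to have consecutive indices, and one of these indices is a multiple of $\ell$. Hence the ordinary $m$-median cost of $\{c_\ell,c_{2\ell},\dots,c_{m\ell}\}$ is at most $\mathrm{cost}(C)$. If every candidate is available in $\ell$ copies, it is therefore optimal to solve $m$-median and take each center $\ell$ times. Any hardness must come from locations that hold fewer than $\ell$ candidates.

### 3.2 An exact algorithm

For candidates $a,b$, precompute $\Gamma(a,b)=\sum_{p\in P}\max(|p-a|,|p-b|)$. The algorithm minimizes
$$\sum_{i=1}^{k-\ell+1}\Gamma(c_i,c_{i+\ell-1})-\sum_{i=1}^{k-\ell}\Gamma(c_i,c_{i+\ell})\tag{1}$$
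subject to $c_i<c_{i+1}$ for all $i$, where copies of a point are ordered arbitrarily.

Let $I_a=\{i\in[k]: i\equiv a \pmod \ell\}$. Consider two sequences of subsets of $[k]$, called *bags*:

* $\{i,\dots,i+\ell\}\cap[k]$, for $i=1,\dots,k$;
* $I_0\cup I_a\cup I_{a+1}$, for $a=0,\dots,\ell-1$.

Use the sequence whose largest bag is smaller. Charge each term of (1), and each order constraint, to the first bag that contains its indices. Then process the bags in order. For each assignment of candidates to the current bag, store the minimum total of the terms charged so far, over all extensions to the earlier bags that satisfy the constraints charged so far.

## 4 Results and Analysis

We first verify the algorithm, and then prove the two lower bounds. The notation of each reduction is local to its subsection.

### 4.1 Analysis of the exact algorithm

**Theorem 4.1.** *On a line, $\mathrm{FTM}(P,F,k,\ell)$ can be solved with $n^{O(\min(\ell,m))}\le n^{O(\sqrt k)}$ arithmetic operations.*

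*Proof.* We first show that (1) equals $\mathrm{cost}(C)$. Fix a client $p$ and a radius $r$, and suppose that $[p-r,p+r]$ contains $s$ centers. Of the $k-\ell+1$ runs of $\ell$ consecutive centers, it contains $\max(s-\ell+1,0)$. Of the $k-\ell$ runs of $\ell+1$ consecutive centers, it contains $\max(s-\ell,0)$. Thus
$$\#\{\ell\text{-runs not contained}\}-\#\{(\ell+1)\text{-runs not contained}\}=\mathbf 1[s<\ell].$$
Integrate over $r\ge0$. The right side gives $\mathsf d_\ell(p,C)$, and a run with ends $a,b$ contributes $\max(|p-a|,|p-b|)$. Summing over $p$ gives (1).

The two indices of any term or constraint differ by $1$, $\ell-1$ or $\ell$, so they share a bag in either sequence. Also, the bags that contain a given index are consecutive. Both sequences are thus path decompositions, and the standard dynamic program above is correct. Their bags have size at most $\ell+1$ and $3(m+1)$, respectively. Finally, $\min(\ell,m)\le\sqrt k$. ∎

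### 4.2 Hardness when the centers are input points

**Theorem 4.2.** *The problem $\mathrm{FTM}(P,P,k,\ell)$ is NP-hard for sets $P$ of $n$ distinct integers of magnitude $O(n^3)$. It is W[1]-hard in $m$, and under ETH it has no $f(m)n^{o(m)}$-time algorithm.*

On these instances the optimum is a polynomially bounded integer, which gives the following.

**Corollary 4.3.** *Unless P = NP, the problem has no fully polynomial-time approximation scheme on the line.*

#### Proof of Theorem 4.2

Let $G$ be a graph on $[N]$, and let $2\le t\le N$. We will take $k$ close to $n$, and describe a solution by the $h=n-k$ points that are not centers. We call these points *holes*.

**Tests.** A *round* is a list of all pairs $a<b$ in $[t]$. Concatenate $t^2N$ rounds, and call the entries *stages* $s=1,\dots,\Sigma$. Put
$$Q=2N+1,\qquad D=(\Sigma+1)N,\qquad h=(t+1)D+QtN.$$
For a stage $s$ with pair $(a,b)$, define the following subsets of $\{0,\dots,h\}$:
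$$\begin{aligned}
A_{s,0}&=\{sN\},\\
A_{s,j}&=\{D+Qx: x\in[N]\}\qquad (j\in[t]\setminus\{a,b\}),\\
A_{s,a}&=\{D+Qx+x: x\in[N]\},\\
A_{s,b}&=\{D+Qx-y: x,y\text{ adjacent in }G\},\\
A_{s,t+1}&=\{h-sN-tD-Qz: z\in[tN]\}.
\end{aligned}$$
A vector $(\delta_0,\dots,\delta_{t+1})$ *passes* stage $s$ if its sum is $h$ and $\delta_j\in A_{s,j}$ for all $j$.

Suppose that a vector passes, and let $x_j$ be the parameter $x$ of $\delta_j$. The condition on the sum reads $Q(x_1+\dots+x_t-z)+x_a-y=0$. Since $|x_a-y|<Q$, we have $y=x_a$, so $x_a$ and $x_b$ are adjacent. Moreover, with $X_j=x_1+\dots+x_j$,
$$\delta_0+\dots+\delta_j=sN+jD+QX_j+e_j\qquad(0\le j\le t),\tag{2}$$
where $e_j=x_a$ if $a\le j<b$, and $e_j=0$ otherwise. Conversely, any $x_1,\dots,x_t\in[N]$ with $x_a,x_b$ adjacent yield a passing vector.

**Windows.** Put
$$R=2h^2+h+1,\qquad V=2hR\Sigma,\qquad L=2V+1,\qquad S=(t+3)L.$$
Holes are placed on the *sites* $1,\dots,S$, with repetition allowed. For $0\le u\le S-L$, the *window* $W_u=\{u+1,\dots,u+L\}$ will receive a threshold $\tau_u\in\{-1,\dots,h\}$. It *overflows* if it contains more than $\tau_u$ holes.

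The two end windows have $\tau_0=\tau_{S-L}=0$. A placement of $h$ holes is *interior* if neither of them overflows.

If $u=jL+c$ with $0\le c<L$, we say that $W_u$ is in *row* $j$ and *column* $c$. Starting at column $1$, allot to each stage in turn $R$ *blocks* of $2h+1$ consecutive columns. These fit, because $(2h+1)R\Sigma\le L-1$. All other columns, including column $0$, are *idle*. Their windows, apart from the two end windows, have threshold $h$.

Now consider a block of stage $s$ and a row $j\in\{0,\dots,t+1\}$. The function
$$\varphi(\delta)=2\delta+\mathbf 1[\delta\notin A_{s,j}]$$
is increasing on $\{0,\dots,h\}$ and is at most $2h+1$. Give the $i$th window of this row of the block the threshold $\max\{\delta:\varphi(\delta)<i\}$, or $-1$ if there is no such $\delta$. With $\delta$ holes, this window overflows exactly when $\varphi(\delta)\ge i$. Hence, if each of the $2h+1$ windows contains $\delta$ holes, exactly $\varphi(\delta)$ of them overflow.

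The theorem follows from the next two claims and Observation 2.2.

**Claim 4.4.** *The graph $G$ has a $t$-clique if and only if some interior placement makes at most $V$ windows overflow.*

**Claim 4.5.** *In time $N^{O(1)}$ one can construct a multiset $P$ of integers in $[n]$, parameters $k,\ell$ with $m\le t+3$, and a number $\theta$, such that $\sigma_{\rm opt}\le\theta$ for $\mathrm{FTM}(P,P,k,\ell)$ if and only if such a placement exists.*

**Proof of Claim 4.4.** Let $H(u)$ count the holes at sites up to $u$. Interior placements correspond to nondecreasing integer functions $H$ that equal $0$ on $[0,L]$ and $h$ on $[S-L,S]$.

For such a placement, let $\delta(c)=(\delta_0,\dots,\delta_{t+1})$ list the numbers of holes in the windows of column $c$, in rows $0,\dots,t+1$. Its sum is $h$, and
$$\delta_0+\dots+\delta_j=H((j+1)L+c).\tag{3}$$
Call a block *steady* if $\delta(c)$ is the same in all its columns. A steady block of stage $s$ has exactly
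$$2h+\#\{j:\delta_j\notin A_{s,j}\}$$
overflowing windows. By (3), a block that is not steady has a hole at a site congruent modulo $L$ to one of its columns. So at most $h$ blocks are not steady.

Suppose that $x_1,\dots,x_t$ is a clique. For every column $c$ of stage $s$ and every $0\le j\le t$, define $H((j+1)L+c)$ by the right side of (2). Set $H=0$ on $[0,L]$ and $H=h$ on $[S-L,S]$. At each remaining argument, repeat the preceding value.

For fixed $j$ these values are nondecreasing in $s$, since $0\le e_j\le N$. They are at most $(j+1)D+QX_j$. This bound is at most every value for $j+1$ when $j<t$, and at most $h$ when $j=t$. Thus $H$ is nondecreasing. Every block is steady and passes its stage, so exactly $2hR\Sigma=V$ windows overflow.

Conversely, take an interior placement with at most $V$ overflows. If some stage had no steady block that passes it, the number of overflows would be at least
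$$2h(R\Sigma-h)+(R-h)=V+1.$$
So we may choose a passing column in every stage. Let $X_j$ and $X'_j$ be the quantities in (2) for two consecutive stages. By (3) and the monotonicity of $H$,
$$Q(X_j-X'_j)\le N+e'_j-e_j\le 2N<Q,$$
and hence $X_j\le X'_j$. The sum $X_1+\dots+X_t$ lies in $[t^2N]$, so the vector $(X_1,\dots,X_t)$ changes fewer than $t^2N$ times. It is therefore constant throughout some round. In that round the same vertices $x_1,\dots,x_t$ pass the test for every pair, so they form a clique. ∎

**Proof of Claim 4.5.** Let $\Delta=(t+3)(h+1)$, $M=4S\Delta$ and $\ell=LM$. Put $n_i$ points at the integer $i\in[S]$, where
$$n_1=\dots=n_L=M,\qquad n_{u+L}=n_u+\tau_u-\tau_{u-1}\quad(1\le u\le S-L).$$
Then $|n_i-M|\le\Delta$, so $n_i\ge h+1$. By induction, $W_u$ holds exactly $\ell+\tau_u$ points.

Set $k=n-h$. Solutions now correspond to placements of $h$ holes, and a window holds fewer than $\ell$ centers exactly when it overflows. The sites split into $t+3$ windows, so $k\le(t+3)(\ell+h)<(t+4)\ell$, and $m\le t+3$.

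In any solution, $L-1$ consecutive sites hold at most $\ell+h-(h+1)<\ell$ centers. Likewise, $L+1$ consecutive sites hold at least $(\ell-1)+(h+1)-h=\ell$ centers.

Let $\rho_i$ be the least radius for which the interval around site $i$ contains $L$ sites. As $L=2V+1$, these sites form exactly one window. It is $W_0$ if $i\le V+1$, it is $W_{S-L}$ if $i\ge S-V$, and it is $W_{i-V-1}$ otherwise. By the preceding paragraph, a client at $i$ pays $\rho_i+1$ if this window overflows, and $\rho_i$ otherwise.

Let $\nu$ be the number of sites whose window overflows. Then
$$\Big|\mathrm{cost}(C)-\sum_i n_i\rho_i-M\nu\Big|\le S\Delta=M/4.$$
Each end window is the window of $V+1$ sites, and every other window is the window of one site. So $\nu\le V$ if and only if the placement is interior and at most $V$ windows overflow. Take $\theta=\sum_i n_i\rho_i+MV+M/2$. All the numbers involved are polynomial in $N$. ∎

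### 4.3 A tight lower bound in terms of $k$

**Theorem 4.6.** *On a line, $\mathrm{FTM}(P,F,k,\ell)$ is W[1]-hard in $k$, and under ETH it has no $f(k)n^{o(\sqrt k)}$-time algorithm. This holds even when $P$ and $F$ are sets of integers and $\ell=\Theta(\sqrt k)$.*

#### Proof of Theorem 4.6

We use an intermediate two-dimensional problem. A *board* has *cells* $(j,i)$, for rows $j\in[J]$ and columns $i\in[w]$, and one extra cell $(J+1,1)$. Each cell is *pinned* or *free*. Some disjoint pairs $(j,i),(j,i+1)$ of free cells are *merged*. We require the following.

* **(B1)** The extra cell, and all cells in rows $1,J$ and in columns $1,w$, are pinned.
* **(B2)** If $(j,i),(j,i+1)$ are merged, then $(j-1,i-1)$, $(j-1,i)$, $(j+1,i+1)$ and $(j+1,i+2)$ are pinned.

A *site* is a merged pair or an unmerged cell. Each site $s$ has a nonempty domain $D_s\subseteq\{-Z,\dots,Z\}$, where $Z\ge1$, and $D_s=\{0\}$ if $s$ is pinned. An *assignment* chooses a value $y_s\in D_s$ for each site, and cells inherit the values of their sites.

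There are two kinds of *links* $e=(u,v)$ between cells.

* A *vertical* link has $u=(j,i)$ and $v=(j+1,i)$, where $u$ is the leftmost cell of its site and $v$ is the rightmost cell of its site.
* A *diagonal* link has $u=(j,i)$ and $v=(j+1,i+1)$, where neither cell is merged.

By (B1) and (B2), each free site has exactly one vertical link to the row above, and exactly one to the row below.

A function of the assignment is *admissible* if it has the form
$$\Phi(y)=\sum_{e=(u,v)}g_e(y_u-y_v),$$
where $g_e:\{-2Z,\dots,2Z\}\to\mathbb Z$ is convex for vertical links and concave for diagonal links. Nonnegative integer combinations of admissible functions are admissible.

**Lemma 4.7.** *Let a board and an admissible $\Phi$ be given, with all $|g_e|\le B$ for some $B\ge1$. Put $k=Jw+1$ and $\ell=w+1$. In time $k^{O(J+w)}(ZB)^{O(1)}$ one can construct integer multisets $P,F$ and an integer $\beta$, such that $\mathrm{FTM}(P,F,k,\ell)$ has optimum $\beta+4\min\Phi$.*

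**Lemma 4.8.** *Given a Grid Tiling instance, one can construct in polynomial time a board with $J=20t+8$ and $w=10t+1$, and an admissible $\Phi$ with $Z,B\le(tN)^{O(1)}$, such that $\min\Phi=0$ if and only if the instance is solvable.*

Together with Observation 2.2, these lemmas produce an instance with $k=\Theta(t^2)$, $\ell=\Theta(t)$ and $n\le 2^{O(t\log t)}N^{O(1)}$. This is a parameterized reduction, and an $f(k)n^{o(\sqrt k)}$-time algorithm would solve Grid Tiling in time $f'(t)N^{o(t)}$. It remains to prove the lemmas.

**Proof of Lemma 4.7.** We lay the rows along the line, one after another. The main task is to force one center per cell, although a single free site may offer many more than $\ell$ candidates. We do this with geometrically varying gaps, so that a client loses far more from a missing center than it can gain from surplus ones.

*Candidates.* Put
$$U=10Z,\quad K=6k+2,\quad E=UK^{J+w},\quad \gamma_{j,i}=UK^{w+j-i},\quad \omega_{j,i}=K^{J+i-j}.$$
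Note that $\omega_{j,i}\gamma_{j,i}=E$. Define positions of cells by $a_{j,1}=4Ej$ and
$$a_{j,i+1}=\begin{cases}a_{j,i}&\text{if }(j,i),(j,i+1)\text{ are merged},\\ a_{j,i}+\gamma_{j,i}&\text{otherwise.}\end{cases}$$
Thus each site $s$ has an even position $a_s$, and distinct sites are at least $U$ apart. Row $j$ extends at most $2\gamma_{j,i}$ to the right of $a_{j,i}$. In particular, each row has width at most $E$, and consecutive rows are at least $3E$ apart.

For a site $s$ in row $j$, substitute $x_s=(-1)^jy_s$. For every allowed value $x$ of $x_s$, create a candidate at $a_s+2x$, in two copies if $s$ is merged. On each link, $y_u-y_v=\pm(x_u+x_v)$. After reflecting $g_e$ where needed, we may therefore write $\Phi=\sum_e g_e(x_u+x_v)$, with convexity and concavity unchanged.

A solution is *balanced* if each site holds as many centers as it has cells. In that case we match centers to cells from left to right, and write the center of cell $u$ as $a_u+2x_u$. A balanced solution is *regular* if the two centers of each merged site coincide. Regular solutions correspond exactly to assignments.

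*Clients of a link.* For a link $e=(u,v)$, put $r_e=(a_v-a_u)/2$. A *client of $e$ with offset $z$*, for an integer $|z|\le2Z$, is located at $a_u+r_e+z$. In a balanced solution, its distances to the centers of $u$ and $v$ are $r_e+z-2x_u$ and $r_e+2x_v-z$. Both are within $4Z$ of $r_e$. Since $U>8Z$, centers in sites strictly between those of $u$ and $v$ are nearer than both, and centers in sites outside this range are farther than both.

For a vertical link, the sites from $u$ to $v$ inclusive have exactly $\ell$ cells, so the client pays the larger of the two distances. For a diagonal link, exactly $\ell-1$ cells lie strictly between $u$ and $v$, so it pays the smaller. Its cost is thus
$$r_e+x_v-x_u\pm|x_u+x_v-z|,\tag{4}$$
with $+$ for vertical links and $-$ for diagonal links.

Define the *excess* of a client of a vertical link to be its cost minus $r_e+2Z$. By (4), in a balanced solution,
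$$\text{offset }2Z\text{ gives excess }-2x_u,\qquad\text{offset }-2Z\text{ gives excess }2x_v.\tag{5}$$

Now consider an arbitrary solution, and a vertical link $e=(u,v)$ with $u=(j,i)$. Call $e$ *full* if the sites from $u$ to $v$ inclusive hold at least $\ell$ centers. Every client of $e$ satisfies two bounds.

**(a)** *If $e$ is not full, the excess is at least $(K-1)\gamma_{j,i}$.* The client must reach a site before that of $u$ or after that of $v$. The gap it crosses is $\gamma_{j,i-1}$, or $\gamma_{j+1,i}$, or a gap between rows. Each of these is at least $K\gamma_{j,i}$, so the excess is at least $K\gamma_{j,i}-6Z$.

**(b)** *If $i=1$, or if row $j+1$ holds fewer than $\ell$ centers, the excess is at least $-3\gamma_{j,i}$.* Every candidate outside row $j+1$ is at distance at least $r_e-2\gamma_{j,i}-4Z$ from the client. When $i=1$, so is every candidate in row $j+1$. In either case the excess is at least $-2\gamma_{j,i}-6Z$.

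We create three families of clients.

*The first family fixes the number of centers in each row.* For $j\in[J]$, let $e_j$ be the vertical link from $(j,1)$ to $(j+1,1)$. Give it $\omega_{j,1}$ clients with offset $2Z$. If some $e_j$ is not full, then by (a) and (b) the total excess is at least $(K-1)E-3JE>0$.

Suppose instead that all $e_j$ are full. Cell $(j+1,1)$ has only one candidate, so each row $j\in[J]$ holds at least $w$ centers. Row $J$ has only $w$ candidates, so the extra cell holds a center. Since $k=Jw+1$, each row $j\in[J]$ holds exactly $w$ centers. It follows that all candidates in column $1$ and in rows $1,J$ are chosen. Each $e_j$ then spans exactly $\ell$ centers, including both of its ends, and the total excess is $0$.

The solutions minimizing the cost of this family are therefore those in which all $e_j$ are full. Call this class $\mathcal C$. It contains all regular solutions.

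*The second family forces regularity.* For a site with leftmost cell $(j,i)$, call $\omega_{j,i}$ its *weight*. Give each vertical link $(u,v)$ as many clients with offset $2Z$ as the weight of the site of $u$, and as many with offset $-2Z$ as the weight of the site of $v$. If $u=(j,i)$, the link receives between $\omega_{j,i}$ and $2\omega_{j,i}$ clients.

Take a solution in $\mathcal C$, so that (b) applies to all vertical links. If one of them is not full, the total excess of the second family is at least $(K-1)E-6kE>0$.

Suppose that all vertical links are full. We show that the solution is balanced. For $j\in[J]$ and $0\le i\le w$, the *cut* $(j,i)$ separates the first $i$ cells of row $j$ from the rest of the row. It is *open* unless it splits a merged pair. For an open cut, let $\xi(j,i)$ be the number of centers of row $j$ to its left, minus $i$.

We know that $\xi=0$ when $i\in\{0,w\}$ or $j\in\{1,J\}$. Moreover,
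$$\begin{aligned}
\xi(j,i-1)&\le\xi(j+1,i)&&\text{if both cuts are open},\\
\xi(j,i)&\le\xi(j,i-1)&&\text{if cell }(j,i)\text{ is pinned}.
\end{aligned}$$
The first inequality says that the link from $(j,i)$ to $(j+1,i)$ is full, because that link spans $\ell+\xi(j+1,i)-\xi(j,i-1)$ centers. The second says that a pinned cell holds at most one center.

We prove $\xi\ge0$ by induction on the row. Consider an open cut $(j+1,i)$ with $i\ge1$. If the cut $(j,i-1)$ is open, the first inequality suffices. Otherwise cells $(j,i-1),(j,i)$ are merged. Then the cut $(j,i)$ is open, and cell $(j+1,i+1)$ is pinned by (B2), so
$$\xi(j+1,i)\ge\xi(j+1,i+1)\ge\xi(j,i)\ge0.$$

We prove $\xi\le0$ by induction in the opposite direction. Consider an open cut $(j,i)$ with $j<J$ and $i<w$. If the cut $(j+1,i+1)$ is open, the first inequality suffices. Otherwise the cut $(j+1,i)$ is open, and cell $(j,i)$ is pinned by (B2), so
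$$\xi(j,i)\le\xi(j,i-1)\le\xi(j+1,i)\le0.$$

Hence $\xi=0$ at every open cut, and the solution is balanced. Now apply (5). Pinned sites contribute no excess, and the two contributions of an unmerged free site cancel. A merged site contributes its weight times the distance between its two centers. So on $\mathcal C$ the total excess is nonnegative, and it is zero exactly for the regular solutions.

*The third family expresses $\Phi$.* Write $g''(z)=g(z+1)-2g(z)+g(z-1)$. Comparing second differences shows that
$$\sum_{|z|<2Z}g''(z)\,|d-z|-2g(d)$$
is an affine function of $d\in\{-2Z,\dots,2Z\}$ with integer coefficients.

Give each link $e$ exactly $2|g_e''(z)|$ clients with offset $z$, for every $|z|<2Z$. The sign in (4) agrees with the sign of $g_e''$. On regular solutions these clients therefore pay $4\Phi$, plus a constant, plus a linear function of the $x_s$ with even coefficients. By (5), one more client on the vertical link above or below a free site $s$ adds a constant and $2x_s$ or $-2x_s$, respectively. Add such clients until the linear part vanishes.

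Finally, replicate the clients as in Observation 2.3, so that the second family has priority over the third, and the first has priority over both. The optimal solutions are then the regular solutions that minimize $\Phi$. They cost $\beta+4\min\Phi$, for a constant $\beta$ that is read off from the construction. All coordinates and multiplicities are at most $k^{O(J+w)}(ZB)^{O(1)}$. ∎

Merged pairs are essential in the next proof. Without them, negating the values in odd columns would make every term of $\Phi$ submodular.

**Proof of Lemma 4.8.** Number the elements of $[N]^2$ by $\iota\in[N^2]$. At a position $(a,b)$, encode $\iota$ as $\iota$ if $a+b$ is even, and as $(N^2+1)\iota$ if $a+b$ is odd. Put $Z=N^2(N^2+1)$.

For adjacent positions $X,Y$, the difference $y_X-y_Y$ of two codes determines both codes. So there is a function $\chi_{XY}:\mathbb Z\to\{0,1\}$ such that $\chi_{XY}(y_X-y_Y)=0$ exactly when the two picks are compatible.

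*Layout.* A *wire* is a maximal chain of free sites joined by vertical links. Represent position $(a,b)$ by a wire of $18$ cells in column $5(a+b)$, starting in row $10(a-b+t)$. The domain of each of its cells is the set of codes of $S_{a,b}$. Wires in the same column start at least $20$ rows apart.

The wires of adjacent positions are five columns apart and have exactly eight rows in common. The rectangles between such pairs of wires are pairwise disjoint. Fill each rectangle as follows, where $X$ is the left wire and $Y$ is the right wire.

```
        0 1 2 3 4 5
   0    X . . . . Y
   1    X 1 . . . Y
   2    X . 2 . . Y
   3    X . . 3 . Y
   4    X . . . 4 Y
   5    X . . 6 . Y
   6    X 5 6=6 7 Y
   7    X . 6 . . Y
```

The digits inside the rectangle mark seven new wires, whose sites have domain $\{-Z,\dots,Z\}$. The sign `=` marks a merged pair. Dots, and all cells not yet mentioned, are pinned. Condition (B1) holds by the choice of $J$ and $w$. Condition (B2) holds because the cells $(5,1),(5,2),(7,3),(7,4)$ of the figure are pinned.

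Say that two wires *touch* if a diagonal link joins them. Consecutive wires touch in each of the sequences
$$X,1,2,3,4,Y\qquad\text{and}\qquad X,5,6,7,Y.$$
The first sequence uses the diagonal from $(0,0)$ to $(5,5)$. The second uses the links $(5,0)$–$(6,1)$, $(6,1)$–$(7,2)$, $(5,3)$–$(6,4)$ and $(6,4)$–$(7,5)$.

*The function.* Let $\Phi_1$ be the sum of $|y_u-y_v|$ over all vertical links inside wires. It attains its minimum $0$ exactly when each wire $W$ has a single value $y_W$. On such assignments, admissible functions can express two further kinds of terms:

* $y_W^2$, using the vertical link from the pinned cell above $W$;
* any concave function of $y_W-y_{W'}$, if $W$ and $W'$ touch.

In particular, for touching wires they can express
$$(y_W+y_{W'})^2=2y_W^2+2y_{W'}^2-(y_W-y_{W'})^2.$$
Let $\Phi_2$ be the sum of these expressions over the consecutive pairs of $X,1,2,3,4$ and of $X,5,6,7$, in every rectangle. Subject to $\Phi_1=0$, it attains its minimum $0$ exactly when every such pair has opposite values. Each choice of codes extends uniquely to such an assignment, and in it $y_4=y_X$ and $y_7=-y_X$.

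The function $\chi_{XY}(d)-d^2$ is concave, since the second differences of $\chi_{XY}$ are at most $2$. Let $\Phi_3$ be the sum, over all rectangles, of the admissible expression
$$\big[\chi_{XY}(y_4-y_Y)-(y_4-y_Y)^2\big]-(y_7-y_Y)^2+2y_X^2+2y_Y^2.$$
When $y_4=y_X$ and $y_7=-y_X$, the squares cancel and only $\chi_{XY}(y_X-y_Y)$ remains.

Form $\Phi$ by giving $\Phi_2$ priority over $\Phi_3$, and $\Phi_1$ priority over both. The required multipliers are polynomial in $t$ and $Z$. Then $\min\Phi$ is the least possible number of incompatible adjacent picks. ∎

Both lemmas are now established, and Theorem 4.6 follows.

## 5 Conclusions

Up to a constant factor, fault-tolerant $k$-median reduces to ordinary clustering with $m=\lfloor k/\ell\rfloor$ centers [KR13]. For exact solutions the two problems differ already on a line. Ordinary $m$-median is polynomial there, while under ETH the fault-tolerant problem needs an exponent linear in $m$. With specified candidates, its optimal exponent in terms of $k$ is $\Theta(\sqrt k)$. Two questions remain open.

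* Theorem 4.6 uses many clients that are not candidates, and Theorem 4.2 uses large $k$ and $\ell$. When $F=P$, is the problem on a line fixed-parameter tractable in $k$, or even in $\ell$?
* What is the optimal exponent in the plane, as a function of $k$ and $\ell$?

## References

[CMRR18] V. Cohen-Addad, A. de Mesmay, E. Rotenberg and A. Roytman. The bane of low-dimensionality clustering. *SODA*, 2018. arXiv:1711.01171.

[CFK+15] M. Cygan, F. V. Fomin, Ł. Kowalik, D. Lokshtanov, D. Marx, M. Pilipczuk, M. Pilipczuk and S. Saurabh. *Parameterized Algorithms*. Springer, 2015.

[ERRS09] K. Elbassioni, R. Raman, S. Ray and R. Sitters. On the approximability of the maximum feasible subsystem problem with 0/1-coefficients. *SODA*, 2009.

[HHLLS16] M. Hajiaghayi, W. Hu, J. Li, S. Li and B. Saha. A constant factor approximation algorithm for fault-tolerant $k$-median. *ACM Trans. Algorithms*, 2016. arXiv:1307.2808.

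[HT91] R. Hassin and A. Tamir. Improved complexity bounds for location problems on the real line. *Oper. Res. Lett.*, 1991.

[KR13] N. Kumar and B. Raichel. Fault tolerant clustering revisited. *CCCG*, 2013. arXiv:1307.2520.

[LTZC26] P. Li, X. Tu, Z. Zhang and Y. Cao. Partial interval multicover: Approximation and complexity. *Theoret. Comput. Sci.* 1075:115958, 2026.

[LMS11] D. Lokshtanov, D. Marx and S. Saurabh. Known algorithms on graphs of bounded treewidth are probably optimal. *SODA*, 2011.

[M07] D. Marx. On the optimality of planar and geometric approximation schemes. *FOCS*, 2007.

[MS84] N. Megiddo and K. J. Supowit. On the complexity of some common geometric location problems. *SIAM J. Comput.*, 1984.

[MN10] M. Mendel and A. Naor. Maximum gradient embeddings and monotone clustering. *Combinatorica*, 2010. arXiv:cs/0606109.

[SS08] C. Swamy and D. B. Shmoys. Fault-tolerant facility location. *ACM Trans. Algorithms*, 2008.
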